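# The indeterminacy of operational exchange processes

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Aspremont and Tulkens (1980) relate three exchange processes (WMP, M70 and MDP) to the gradient projection method, and prove that each has a unique solution when utility functions are strictly concave and $C^2$. For the WMP process, one continuous derivative is enough. We show that, with at least three agents and three commodities, this improvement is impossible for *every* process whose trades are a smooth function of the allocation and of the marginal rates of substitution, and which gives each agent a gain of the order of the variance of these rates. For each such process and each $\alpha<1$, there is a strictly concave $C^{1,\alpha}$ economy in which two solutions leave the same allocation and reach different efficient allocations. With at least three commodities, we also find all cases in which M70 and MDP keep a unique solution in $C^1$ economies: M70 does so exactly when there are two agents, and MDP exactly when every surplus share is $0$, $1/2$ or $1$.

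## 1. Introduction

The planning literature offers several systems of differential equations that lead an economy to a Pareto efficient allocation through feasible exchanges (Malinvaud 1970–1971, 1972; Drèze and de la Vallée Poussin 1971). D'Aspremont and Tulkens (1980) traced two of them, M70 and MDP, back to the projected gradient of a welfare function, which they called the WMP process. By letting the welfare weights vary, M70 and MDP acquire two properties that WMP lacks. They are *individually monotone*, since every agent gains along the way. They are also *operational*, since they use marginal rates of substitution and no measurement of utility.

We ask here what is lost in return. The gradient process of a concave function has a unique solution because of concavity alone (Brézis 1973). For M70 and MDP, uniqueness is obtained from a Lipschitz condition. One might hope to remove this condition, if necessary by designing a better process.

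Our main result, Proposition 2, excludes this for three or more agents and commodities. It covers all operational processes that are smooth and individually monotone in a nondegenerate way; we call them *regular*. Even with marginal utilities that are Hölder continuous of an exponent arbitrarily close to one, such a process can fail to determine the final distribution of welfare. On the other hand, uniqueness can be recovered if there are only two agents, if utilities can be measured, or if only one or two agents need to gain (Proposition 1). Proposition 3 classifies the M70 and MDP processes for three or more commodities.

Earlier work without Lipschitz conditions has been concerned mainly with existence and convergence (Champsaur et al. 1977; Cornet 1983). The closest results we know lie outside economics. Attouch et al. (2015) study multiobjective steepest descent for nonsmooth convex criteria, and observe that its vector field is neither Lipschitz nor monotone. Ohta and Sturm (2012) show that the gradient flow of a convex function for a non-Euclidean norm need not be a contraction. These findings show that the usual proofs of uniqueness fail. Here we construct distinct solutions, with distinct limits, for a whole class of processes.

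Section 2 describes the economy, and Section 3 treats the cases of uniqueness. Section 4 shows how to build an economy around a given trajectory. Section 5 isolates two sources of instability, and Section 6 shows that one of them is always present. Section 7 offers some comparative remarks.

## 2. Exchange processes in a continuously differentiable economy

There is a set $N$ of $n\ge2$ agents, and there are $m=d+1\ge 2$ commodities, available in amounts $\omega\gg0$. Let $X$ be the set of allocations $x\gg0$ with $\sum_i x_i=\omega$, and let $V=\{\xi\in(\mathbb R^m)^n\mid\sum_i\xi_i=0\}$. An *economy* is a list of utility functions on the open positive orthant such that:

(i) each $u_i$ is $C^1$ and strictly concave;

(ii) its partial derivatives $u_{ih}$ are positive;

(iii) $u_i(x_i)\to-\infty$ when a coordinate of $x_i\le\omega$ tends to zero.

These are the assumptions of d'Aspremont and Tulkens, with $C^1$ in place of $C^2$. (Under strict concavity, their monotonicity assumption is equivalent to (ii).) In an *$\alpha$-economy*, the gradients are moreover locally Hölder of exponent $\alpha$.

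Let $\pi_i=(u_{ih}/u_{i1})_{h\ge2}\in\mathbb R^d$ and $p_i=(1,\pi_i)$. Write $\bar\pi$ for the average of the $\pi_i$, and $S(\pi)=\sum_i|\pi_i-\bar\pi|^2$. An allocation is efficient if and only if $\pi$ lies on the *diagonal* $S=0$.

The gradient projection processes are of the form
$$\dot x_i=c_i\nabla u_i-\frac1n\sum_j c_j\nabla u_j .\tag{1}$$
Positive constants $c_i$ give the *WMP process*, and $c_i=1/|\nabla u_i|$ gives the *M70 process*.

We shall also use a third choice. Let $\Gamma_{ij}=(1_{i=j}-1/n)\nabla u_i\cdot\nabla u_j$, so that $\dot u=\Gamma c$. At an inefficient allocation $\Gamma$ is positive definite with negative off-diagonal entries, and so has a nonnegative inverse. The weights $c=\operatorname{adj}(\Gamma)\mathbf 1$ are then positive, and give $\dot u_i=\det\Gamma>0$ for all $i$. We call this the *egalitarian process*.[^1]

An *operational process* is a system $\dot x=F(x,\pi)$, where $F$ is a $C^\infty$ map into $V$, defined for $x\in X$ and $\pi\gg0$, and independent of the utility functions. We write
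$$F_i=(G_i-\pi_i\cdot w_i,\ w_i).\tag{2}$$
Thus $w_i$ is the trade in commodities $2,\dots,m$, and $G_i=p_i\cdot F_i=\dot u_i/u_{i1}$ is the gain in units of commodity 1. Feasibility means that $\sum_i w_i=0$ and $\sum_iG_i=\sum_i\pi_i\cdot w_i$. The process is *regular* if on every compact set there is $c>0$ such that
$$G_i(x,\pi)\ge c\,S(\pi)\qquad\forall\, i\in N.\tag{3}$$

The *MDP process* is given by $w_i=\pi_i-\bar\pi$ and $G_i=\delta_iS$, where the shares $\delta_i\ge0$ sum to one. It is regular if $\delta\gg0$. The M70 process is regular too, since for it
$$G_i=\frac{|p_i|}{2n}\sum_j\left|\frac{p_i}{|p_i|}-\frac{p_j}{|p_j|}\right|^2 .$$

A process is *determinate* if, in every economy, no two distinct solutions start from the same allocation. Only this property is at issue, because the standard arguments for existence and convergence do not need second derivatives.

**Lemma 1** *For the egalitarian process, the MDP process and every regular process, a solution starts from each $x^0\in X$. Every solution can be continued to $[0,\infty)$, converges to an efficient allocation, and is constant once it is efficient.*

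**Proof** Peano's theorem gives local existence. Solutions remain in the set $\{x\in X\mid u_i(x_i)\ge u_i(x_i^0)\ \forall i\}$, which is compact by (iii), so they can be continued. The sum $\sum_i u_i$ converges. Its derivative is uniformly continuous in time, and therefore tends to zero. Hence all accumulation points are efficient and give the same utilities. By strict concavity, no other allocation is as good for everybody as an efficient one. This proves the last two assertions. ■

## 3. The determinate processes

**Proposition 1** *The following processes are determinate: WMP; the egalitarian process; MDP when every $\delta_i$ belongs to $\{0,1/2,1\}$; and M70 when $n=2$.*

**Proof** For the processes (1), let $z=x$. For MDP, let $z$ list the holdings of commodities $2,\dots,m$, and let $c_i=1/u_{i1}$. In all cases, where the weights are positive, any feasible $\tilde x\ne x$ satisfies
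$$\dot z\cdot(\tilde z-z)=\sum_ic_i\nabla u_i\cdot(\tilde x_i-x_i)>\sum_ic_i\,[u_i(\tilde x_i)-u_i(x_i)].\tag{4}$$
For WMP, add (4) to the same inequality with $x$ and $\tilde x$ exchanged. This is the classical proof that the distance between two solutions cannot increase.

For the other processes, Lemma 1 reduces the question to local uniqueness from an inefficient allocation. Number the agents so that $\dot u_1>0$. It is enough to show that two solutions $x,\tilde x$ follow the same path, since time is then recovered from $dt=du_1/\dot u_1$.

1. *The egalitarian process, and MDP with $\delta_1=1$.* Parametrize both solutions by $u_1$. At equal values of the parameter all utilities agree. By (4), $|\tilde z-z|$ does not increase, so it remains zero. By (4) again, $\tilde x=x$.

2. *Two equal beneficiaries.* In the remaining cases $c_1\dot u_1=c_2\dot u_2=|\dot z|^2/2$, and all other utilities are constant.

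   (a) Compare $x(t)$ with $\tilde x(t')$. Let $a$ and $b$ be the differences $u_i(\tilde x_i)-u_i(x_i)$ for $i=1,2$, and put
   $$D=\tfrac12|\tilde z-z|^2,\qquad R(x)=|\dot z|^2/(2c_1c_2).$$
   Since $-\partial_t(ab)=R(x)(c_1a+c_2b)$, inequality (4) and its counterpart at $\tilde x$ give
   $$R(x)\,\partial_tD\le\partial_t(ab),\qquad R(\tilde x)\,\partial_{t'}D\le\partial_{t'}(ab).\tag{5}$$
   If $a,b\ge0$ and $\tilde x\ne x$, then (4) also gives $|\dot z|\sqrt{2D}>2\sqrt{c_1c_2ab}$, that is,
   $$ab<R(x)D.\tag{6}$$

   (b) We claim that $R$ decreases strictly along a solution. Take $\tilde x(\cdot)=x(\cdot)$, fix $t$, and put $\varrho(t')=ab/D$ for $t'>t$. Then $\varrho<R(x(t))$ by (6), while $\varrho\to2\dot u_1\dot u_2/|\dot z|^2=R(x(t))$ as $t'\downarrow t$. Suppose that $R(x(t'))\ge R(x(t))$ for all $t'$ slightly above $t$. Then (5) gives
   $$D\,\varrho'\ge\bigl(1-\varrho/R(x(t'))\bigr)\,\partial_{t'}(ab)>0,$$
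   which is incompatible with these two facts. The minimum of $R(x(\cdot))$ on a compact interval is therefore attained only at its right end, and the claim follows.

   (c) For two solutions with the same origin, consider the pairs $(t,t')$ near $(0,0)$ at which $R(x(t))=R(\tilde x(t'))$. By (b) they form the graph of an increasing homeomorphism. Parametrize it by $t+t'$. Then $D$ and $ab$ are Lipschitz, and (5) yields
   $$d(RD-ab)\le D\,dR\le0 .$$
   Thus $ab\ge RD\ge0$. At any given pair we may suppose $a,b\ge0$, by exchanging the two solutions if necessary. Then (6) forces $x(t)=\tilde x(t')$. ■

## 4. An economy built around a trajectory

From now on $m\ge3$ and $F$ is an operational process. Fix $\alpha\in(1/3,1)$, which entails no loss, and put $\beta=2\alpha/(1+\alpha)>1/2$.

Consider values $u$ and gradients $g$ prescribed on a compact set $E$ of positive bundles. We call these data *admissible* if $g\gg0$, $g$ is $\beta$-Hölder, and for some $c>0$
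$$D(a,b)\overset{\rm def}=u(a)+g(a)\cdot(b-a)-u(b)\ge c|b-a|^2\qquad\forall\,a,b\in E.\tag{7}$$
Admissibility is preserved when a sufficiently $C^2$-small function is added.

We use the extension theorem of Azagra and Mudarra (2017): if $D(a,b)\ge c|g(a)-g(b)|^{1+1/\alpha}$ on $E$ for some $c>0$, then $(u,g)$ are the values and gradients of a concave function on $\mathbb R^m$ with $\alpha$-Hölder gradient. Admissible data satisfy this hypothesis because $\beta(1+1/\alpha)=2$.

**Lemma 2** *Admissible data extend to a utility function satisfying (i)–(iii), with locally $\alpha$-Hölder gradient. Suppose further that $u$ has a unique maximizer $a^*$ on $E$. For any commodity $h$ and any $\eta>0$, the extension can then be chosen so that $a\le\omega$ and $u(a)\ge u(a^*)$ imply $a_h>a_h^*-\eta$.*

**Proof** Let $\Lambda(a)=\sum_h\log a_h$. Subtract a small multiple $\varepsilon\Lambda$ from the data, and extend the remainder to a concave function $U$ by the theorem just quoted. Put $\bar U(a)=\sup_{v\ge0}U(a-v)$.

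This function is concave and nondecreasing. It lies between $U$ and the tangent planes of $U$ at points of $E$, so it is finite and has the same data on $E$. As a supremum of translates of $U$, it inherits the bound
$$\bar U(a+v)+\bar U(a-v)-2\bar U(a)\ge-C|v|^{1+\alpha},$$
which for a concave function means that the gradient is $\alpha$-Hölder. Hence $u=\bar U+\varepsilon\Lambda$ proves the first assertion.

For the second, let $\phi(a)=a_h+\varepsilon'\Lambda(a)$, where $\varepsilon'>0$ and $\varepsilon'(\Lambda(\omega)-\Lambda(a^*))<\eta/2$. For small $\varepsilon''>0$, the function
$$\hat u=u(a^*)+\varepsilon''\bigl(\phi-\phi(a^*)+\eta/2\bigr)$$
exceeds $u$ on $E$. Replace $u$ by $\frac12[u+\hat u-\vartheta(u-\hat u)]$, where $\vartheta$ is smooth, convex, and equal to the absolute value outside a small interval around zero. The new function has the required properties and the same data on $E$. It is also at most $\hat u$, which gives the stated implication. ■

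Call a function of $t>0$ *tame* if it is $C^\infty$ and if it and each of its derivatives are bounded near zero by powers of $1/t$. A *design* consists of:

- a base point $(x^0,\pi^0)$, and a nonempty set $N_0$ of agents for whom $G_i(x^0,\pi^0)>0$;
- for each $i\in N_0$, a tame $\beta$-Hölder path $\pi_i(t)$ with $\pi_i(0)=\pi_i^0$, and a tame symmetric $d\times d$ matrix $Q_i(t)$ such that
$$Q_i\succeq I+2\dot\pi_i\dot\pi_i^{\top}.\tag{8}$$

The matrix $Q_i$ will be the curvature of the indifference surface. Each agent $j\notin N_0$ receives a log-linear utility function whose rates at $x_j^0$ are $\pi_j^0$.

Let $x(t)$, $0\le t\le t_0$, solve $\dot x=F(x,\pi)$ from $x^0$, with the prescribed rates for $i\in N_0$ and the true rates for the others. We shall reduce $t_0$ whenever needed. For $i\in N_0$, decompose any vector $\xi_i\in\mathbb R^m$ along the trajectory and along the indifference plane:
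$$\xi_i=s_i\dot x_i+(-\pi_i\cdot\zeta_i,\ \zeta_i).\tag{9}$$
Here $s_i=p_i\cdot\xi_i/G_i$, and we write $\zeta_i=Z_i\xi_i$. This change of coordinates and its inverse are uniformly bounded.

**Lemma 3** *Given a design, there is $K$ such that the following holds for all large $k$ and small $t_0$. For each $i\in N_0$ there are admissible data on the union of $\{x_i^0\}$ and the closed balls of center $x_i(t)$ and radius $t^k$. They are smooth away from $x_i^0$, and their marginal rates of substitution at $x_i(t)+\xi_i$ are*
$$\pi_i(t)+s_i\dot\pi_i(t)-Q_i(t)\zeta_i+O(t^{-K}|\xi_i|^2).\tag{10}$$

**Proof** We omit the index $i$. We use the inequality of Young (1936): if $f$ and $g$ are $\beta$-Hölder with $\beta>1/2$, then $\int_{t'}^t(f-f(t))\cdot dg=O(|t-t'|^{2\beta})$.

1. *Along the curve.* Put $g=\lambda p$, where $\lambda(0)=1$ and $\dot\lambda/\lambda=-(1+\dot\pi\cdot w)/G$. Put $u(t)=\int_0^tg\cdot\dot x$. By Young's inequality, $\log\lambda$ is well defined and $\beta$-Hölder. So are $g$ and $\dot x$. Since $\dot g\cdot\dot x=-\lambda$, the same inequality gives
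$$(g(t')-g(t))\cdot\dot x(t)=\int_{t'}^t\lambda+O(|t-t'|^{2\beta}).$$
As $2\beta>1$, integration gives $D(x(t'),x(t))\ge c|t-t'|^2$, in either order of $t$ and $t'$. Also $|x(t)-x(t')|$ is comparable to $|t-t'|$. The data on the curve are thus admissible.

2. *Near the curve.* Let $H(t)$ be the symmetric matrix whose quadratic form, in the coordinates (9), is
$$-\lambda\,(s^2-2s\,\dot\pi\cdot\zeta+\zeta^\top Q\zeta).$$
By (8) it is uniformly negative definite, and by construction $H\dot x=\dot g$. Let $P_t$ be the quadratic polynomial with value $u(t)$, gradient $g(t)$ and Hessian $H(t)$ at $x(t)$. Then
$$\partial_tP_t(a)=\tfrac12(a-x(t))^\top\dot H(t)(a-x(t)).$$
Define $t(a)$ by $\dot x(0)\cdot(a-x(t(a)))=0$, and let $u(a)=P_{t(a)}(a)$. By the last identity, $u$ agrees with $P_t$ to second order at $x(t)$. By tameness, its first three derivatives are $O(t^{-K})$ within distance $t^2$ of $x(t)$, for some $K$. Taylor's formula gives (10), after increasing $K$.

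3. *Admissibility.* Choose $k_1$ large. On the ball of center $x(t)$ and radius $t^{k_1}$, the function $u$ is then strongly concave and $\nabla u$ is $\beta$-Hölder, with constants independent of $t$. Take $k>K+2k_1+2$. Consider two points in the balls of radii $t^k$ and $t'^k$ around $x(t)$ and $x(t')$, where $0\le t'\le t$. If $t-t'\le t^{k_1+1}$, both lie in the larger ball just described. Otherwise, replacing them by $x(t)$ and $x(t')$ changes the points, the gradients and $D$ by $O(t^{k-K})=o(|t-t'|^2)$, and step 1 applies. ■

Write $\partial_j$ for differentiation with respect to $\pi_j$. For large $k$, (10) shows that any solution $x+\xi$ of the process lying in the *tube* $|\xi(t)|\le t^k$ satisfies
$$\dot\xi=\sum_{j\in N_0}\partial_jF\,(s_j\dot\pi_j-Q_j\zeta_j)+O(|\xi|).\tag{11}$$
The remainder is uniform in $t$ and includes all nonlinear terms.

We call the design *unstable* if there are nonempty cones $C_t\subset V\setminus\{0\}$ and a constant $c>0$ with the following property. A solution with $\xi(t')\in C_{t'}$ satisfies, for $t'\le t\le t_0$ and as long as it stays in the tube,
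$$\xi(t)\in C_t,\qquad|\xi(t)|\ge c\,e^{c/t'-c/t}\,|\xi(t')|.\tag{12}$$
We call the base point *generic* if $\sum_{i\in J}F_i(x^0,\pi^0)$ has a positive coordinate for every nonempty proper subset $J$ of $N$.

**Lemma 4** *If there is an unstable design, then in some $\alpha$-economy two distinct solutions start from $x^0$. If moreover the process is regular and the base point generic, the economy can be chosen so that these solutions have different limits.*

**Proof**

1. *A second solution.* Start at a time $t'>0$ on a ray of $C_{t'}$. By continuity, the initial size can be chosen so that the maximum of $|\xi(t)|/t^k$ on $[t',t_0]$ equals $1/2$. Apply (12) from a time at which this maximum is attained. Since $t^ke^{c/t}$ is bounded away from zero, $|\xi(t_0)|$ has a positive lower bound independent of $t'$.

   Let $t'\to0$. The Arzelà–Ascoli theorem gives a solution $\tilde x$ with $|\tilde x(t)-x(t)|\le t^k/2$ and $\tilde x(t_0)\ne x(t_0)$. Lemma 2 supplies the economy.

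   The two paths meet only at $x^0$. Indeed, the vector field is smooth at their other points. If $\tilde x(t')=x(t)$ with $t,t'>0$, backward uniqueness gives $t'=t$, and forward uniqueness then gives $\tilde x(t_0)=x(t_0)$.

2. *Different limits.*

   (a) All utilities now increase strictly along both paths. Fix a small $t_1>0$, and define $\tau_i\in(0,t_0)$ by $u_i(\tilde x_i(\tau_i))=u_i(x_i(t_1))$. Say that $i$ is *split* if $\tilde x_i(\tau_i)\ne x_i(t_1)$.

   For such an agent we can move $\tau_i$ slightly, by adding $\varepsilon\chi\,\psi(u_i)$ to $u_i$. Here $\chi$ is a smooth function equal to one near $\tilde x_i(\tau_i)$, supported in a small ball that misses the path of $x_i$. The smooth function $\psi$ equals one at $u_i(x_i(t_1))$, and its support is so small that the corresponding part of $\tilde x_i$ lies in the interior of $\{\chi=1\}$. For small $\varepsilon$ the data remain admissible, and no marginal rate changes on either path. We may thus assume that the $\tau_i$ of a split agent differs from every other $\tau_j$.

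   (b) Let $J$ be the set of agents for whom $\tau_i$ takes its least value $\tau$. Either $J$ is a singleton, or none of its members is split. By step 1, it follows that $J\ne N$. Take $t_2$ slightly above $\tau$. The members of $J$ strictly prefer $\tilde x_i(t_2)$ to $x_i(t_1)$, and the other agents have the opposite strict preference. If $a_i^*$ denotes the preferred bundle, then
   $$\Delta\overset{\rm def}=\sum_ia_i^*-\omega=\sum_{i\in J}\bigl(\tilde x_i(t_2)-x_i(t_1)\bigr).$$
   Some coordinate $\Delta_h$ is positive. For a singleton this follows from monotonicity. Otherwise $\Delta$ is the integral of $\sum_{i\in J}F_i$ along $\tilde x$ from $\tau$ to $t_2$, and it follows from genericity, $t_0$ being small.

   (c) For each agent, keep only the data on $x_i([0,t_1])\cup\tilde x_i([0,t_2])$. Extend them by the second part of Lemma 2, with $\eta=\Delta_h/n$. Both arcs are still solutions, and Lemma 1 continues them to limits. A common limit would be at least as good as $a_i^*$ for each $i$. It would therefore use more than $\omega_h$ of commodity $h$, which is impossible. ■

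## 5. Two sources of instability

The effect of the rates of agent $j$ on the displacement $\zeta_i$ is described by the $d\times d$ matrix
$$M_{ij}\overset{\rm def}=Z_i\,\partial_jF_i=\partial_jw_i-\frac{w_i(\partial_jG_i)^\top}{G_i}+1_{i=j}\frac{w_iw_i^\top}{G_i}.\tag{13}$$
We call a block matrix $M=(M_{ij})$ *expanding* if some finite product of matrices $e^{-MQ}$, with each $Q$ block diagonal, symmetric and positive semidefinite, has spectral radius greater than one. This is an open condition.

The first source of instability is a rapid alternation of curvatures, at constant marginal rates.

**Lemma 5** *If all the $G_i$ are positive and $M$ is expanding at a base point, there is an unstable design at that point.*

**Proof** Choose a smooth, periodic, block diagonal $\hat Q(\sigma)\succeq0$ such that the period map $\Psi$ of $\zeta'=-M\hat Q\zeta$ is an expanding product. This is done by multiplying the successive matrices $Q$ by bump functions of integral one with disjoint supports. Take $N_0=N$, $\pi(t)=\pi^0$ and $Q(t)=I+t^{-2}\hat Q(-1/t)$. In the time $\sigma=-1/t$, equation (11) becomes
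$$\xi'=-\partial F\,\hat Q(\sigma)Z\xi+O(t|\xi|),$$
where $\partial F$ and $Z$ are evaluated at the base point.

The period map $\Phi$ of the linear part, acting on $V$, satisfies $Z\Phi=\Psi Z$. The range of $\Psi-I$ lies in that of $M$, and hence in $Z(V)$. Therefore $\Phi$ also has an eigenvalue of modulus greater than one.

By Floquet's theorem, a real periodic change of variables gives $y'=Ay+O(t|y|)$, where $A$ is constant and has an eigenvalue with positive real part. Choose $c>0$ below this real part, and such that no two eigenvalues of $A-cI$ sum to zero. Lyapunov's equation then provides a quadratic form $W$ with $W'=2cW+|y|^2$ along $y'=Ay$. This form takes positive values, as one sees by following a solution that grows faster than $e^{c\sigma}$.

For small $t$, the full system satisfies $W'\ge2cW+|y|^2/2$. For small $\eta>0$, the cone $\{W\ge\eta|y|^2>0\}$ is therefore invariant, and (12) holds in it. ■

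A process can escape Lemma 5 only by satisfying strong reciprocity conditions.

**Lemma 6** *Suppose that $M$ is not expanding.*

*(a) If $M_{ii}$ has a positive definite symmetric part, it is symmetric.*

*(b) If $M_{ii}$ and $M_{jj}$ are symmetric and positive definite, then $M_{ij}$ and $M_{ji}^\top$ are linearly dependent.*

**Proof** If $P$ is injective and block diagonal, $P^\top MP$ is not expanding either: use curvatures $PQP^\top$ and observe $P^\top\zeta$. We may therefore discard blocks, restrict them to subspaces, and normalize them.

(a) If the assertion fails, we can reduce to $M=I+c\Omega$ in a plane, where $c\neq0$ and $\Omega$ is a quarter turn. For a unit vector $\ell$, the matrix $e^{-hM\ell\ell^\top}$ tends to $I-M\ell\ell^\top$ as $h\to\infty$. If $\ell$ is obtained by turning $\ell_0$ through an angle $\varphi$, this limit maps $\Omega\ell_0$ to $(\cos\varphi-c\sin\varphi)\Omega\ell$. The factor exceeds one for small $\varphi$ of the appropriate sign. A full turn in such steps gives an eigenvalue greater than one, a contradiction.

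(b) Reduce to $M=\begin{pmatrix}I&C\\D&I\end{pmatrix}$. A curvature $Q$ in the first or second block produces, with $A=e^{-Q}$,
$$R_1(A)=\begin{pmatrix}A&0\\D(A-I)&I\end{pmatrix}\quad\text{or}\quad R_2(A)=\begin{pmatrix}I&C(A-I)\\0&A\end{pmatrix}.$$
Both maps are multiplicative in $A$. Let $\mathcal A$ be the compact semigroup obtained by closing the set of products of matrices $e^{-Q}$. It contains the orthogonal projections. Since $d\ge2$, we can project on a slowly turning line and pass to the limit. Hence an element of $\mathcal A$ carries any given vector to any other of the same length.

All products of matrices $R_1(A)R_2(A')$, with $A,A'\in\mathcal A$, have spectral radius at most one. By the theorem of Berger and Wang (1992), products from a bounded set with this property grow subexponentially in their length, uniformly.

Now let $R=R_1(O)R_2(O')$, where $O$ and $O'$ are orthogonal. The orbit of any vector under $R$ can be reproduced by such products, so $R$ has spectral radius at most one. The same holds for $R^{-1}$, which is conjugate to $R_1(O^\top)R_2(O'^\top)$. The eigenvalues of $R$ thus lie on the unit circle, and $\operatorname{tr}R=\operatorname{tr}R^{-1}$. This equality reads
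$$\operatorname{tr}(DYCY')=\operatorname{tr}(DY^\top CY'^\top),\qquad Y=O-I,\quad Y'=O'-I.$$
The matrices $O-I$ span all $d\times d$ matrices. Taking $Y$ and $Y'$ of rank one gives $D^\top\otimes C=C\otimes D^\top$, which is the assertion. ■

The second source of instability is a small and rapid circulation of the marginal rates of one agent. Let $B=M_{11}$, and let $B'[\ell]$ be its derivative when $\pi_1$ moves in the direction $\ell$. Where $B$ is symmetric and positive definite, we call it *twisted* if there are vectors $\ell_1+\ell_2+\ell_3=0$ and nonzero vectors $b_1,b_2,b_3$ such that
$$b_j^\top B\ell_j=0\quad(j=1,2,3),\qquad\Theta\overset{\rm def}=\sum_{j=1}^3\frac{b_j^\top B'[\ell_j]b_j}{b_j^\top Bb_j}\ne0.\tag{14}$$

**Lemma 7** *Suppose that $G_1>0$ and $B$ is symmetric and positive definite near a base point, and that $B$ is twisted at that point. Then there is an unstable design at that point.*

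**Proof**

1. *The design.* Take $N_0=\{1\}$, and omit the index of $\pi_1,s_1,\zeta_1,Q_1$. Changing the signs of the $\ell_j$ if necessary, suppose that $\Theta<0$.

   Let $\gamma(\theta)$ be a smooth loop of period one that runs along a triangle with sides $\ell_j$ and rests at each vertex. Let $e_0(\theta)\neq0$ be smooth, of period one, and equal to the base value of $Bb_j$ along side $j$. It can be turned during the rests, since $d\ge2$. Thus $\gamma'\cdot e_0=0$.

   Choose an integer $q\ge2$ with $q/(q+2)\ge\beta$, and put
   $$\tau=t^{q+2},\qquad\dot\theta=1/\tau,\qquad\pi(t)=\pi^0+t^q\gamma(\theta(t)).$$
   Then $\dot\pi=t^{-2}\gamma'+O(t)$. Together with $\pi-\pi^0=O(t^q)$, this shows that $\pi$ is $\beta$-Hölder.

   Evaluate $B$ along the resulting trajectory. Let $e(t)$ be the positive multiple of $e_0(\theta(t))$ with $e^\top B^{-1}e=1$, and put
   $$b=B^{-1}e,\qquad h=1/(t\tau^2),\qquad Q=h(B^{-1}-bb^\top)+2I.$$
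   Write $\zeta=re+\nu$, where $r=b\cdot\zeta$ and $b\cdot\nu=0$. Then
   $$\zeta^\top Q\zeta=h\,\nu^\top B^{-1}\nu+2|\zeta|^2,\qquad\dot\pi\cdot\zeta=O(t|r|+t^{-2}|\nu|),$$
   so (8) holds for small $t$.

2. *The equations.* Let $\xi^\circ=\xi-s\dot x$. Since $\ddot x=\partial_1F\,\dot\pi+O(1)$, equation (11) gives
   $$\dot\xi^\circ=-\partial_1F\,Q\zeta-\dot s\,\dot x+O(|\xi|).$$
   The first block of $\xi^\circ$ is $(-\pi\cdot\zeta,\zeta)$. Applying $p_1$ and $Z_1$ to the equation for this block, we obtain
   $$G_1\dot s=\dot\pi\cdot\zeta-p_1\cdot\partial_1F_1Q\zeta+O(|\xi|),\qquad\dot\zeta=-BQ\zeta-\frac{\dot\pi\cdot\zeta}{G_1}w_1+O(|\xi|).$$
   Hence $Y=(s,\xi^\circ)$ satisfies $\dot Y=AQ\zeta+O(t^{-2}|\zeta|+|\xi|)$, for a smooth matrix function $A(x,\pi)$. In the variable $\rho=Y+AB^{-1}\zeta$, the terms containing $Q$ cancel:
   $$\dot\rho=O(t^{-2}|\zeta|+|\xi|).\tag{15}$$
   Moreover $|\xi|$ is comparable to $|\rho|+|\zeta|$.

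   Next, $BQ\zeta=h\nu+2B\zeta$, while $\dot e$ and $\dot b$ are $O(1/\tau)$. Differentiating $b^\top Bb=1$ gives
   $$\dot b\cdot e=-\tfrac12b^\top\dot Bb=t^{-2}\bigl(f(\theta)+O(t)\bigr).$$
   Here $f$ is the periodic function $-\frac12b^\top B'[\gamma']b$ computed at the base point, and its mean is $\bar f=-\Theta/2>0$. Let $\phi$ be a periodic primitive of $f-\bar f$, and put $\hat r=r\exp(-t^q\phi(\theta))$. We find
   $$\frac{d\hat r}{dt}=t^{-2}\bigl(\bar f+O(t)\bigr)\hat r+O(|\nu|/\tau+|\xi|),\qquad\dot\nu=-h\nu+O(|\xi|/\tau).\tag{16}$$

3. *The cone.* Let $C_t=\{\hat r>0,\ |\nu|\le\tau\hat r,\ |\rho|\le\mu\hat r\}$. For a large constant $\mu$, it contains the vector with $\xi_1=-\xi_2=(-\pi\cdot e,e)$ and all other blocks zero.

   In this cone $|\xi|$ is comparable to $\hat r$. For fixed $\mu$ and small $t$, (16) gives $d\hat r/dt\ge\bar f\hat r/(2t^2)$. On the face $|\nu|=\tau\hat r$, the norm $|\nu|$ decreases, because $h\tau^2\to\infty$, while $\tau\hat r$ increases. By (15), $|\dot\rho|\le Ct^{-2}\hat r+C(1+\mu)\hat r$, with $C$ independent of $\mu$. If $\mu>4C/\bar f$, the face $|\rho|=\mu\hat r$ therefore cannot be crossed for small $t$. The cones are invariant, and the growth of $\hat r$ gives (12). ■

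## 6. The indeterminacy of regular processes

We now examine a regular process near efficiency. Fix $x^0$ and a diagonal profile $\pi^*\gg0$.

On the diagonal, the nonnegative gains $G_i$ sum to zero, so they vanish together with their first derivatives. Differentiating $\sum_iG_i=\sum_i\pi_i\cdot w_i$ then shows that $w=0$ there. Consequently, at $\pi=\pi^*+\varepsilon v$,
$$w/\varepsilon\to Lv,\qquad G_i/\varepsilon^2\to\hat G_i(v)\qquad(\varepsilon\to0),\tag{17}$$
locally uniformly with all derivatives. The linear map $L=(L_{ij})$ vanishes on the diagonal. By (3), each $\hat G_i$ is a positive semidefinite quadratic form whose kernel is exactly the diagonal. Their sum is $\Sigma(v)=v\cdot Lv$.

Let $\hat M(v)$ be given by (13) with $Lv$ and $\hat G$ in place of $w$ and $G$. Then $M(x^0,\pi^*+\varepsilon v)\to\hat M(v)$, with derivatives in $v$, off the diagonal.

The kernel of $L$ is exactly the diagonal, so $L$ maps onto the vectors whose blocks sum to zero. For an open dense set of $v$, therefore, $y_J=\sum_{i\in J}(Lv)_i\ne0$ for every nonempty proper $J$. For such $v$ and small $\varepsilon>0$ the base point is generic, because
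$$\sum_{i\in J}F_i=\varepsilon(-\pi_1^*\cdot y_J,\ y_J)+O(\varepsilon^2)$$
and the leading vector has a positive coordinate.

**Lemma 8** *Let $n\ge3$. If $\hat M(v)$ is not expanding for any $v$ off the diagonal, there are positive shares $\delta_i$, summing to one, such that $\hat G_i=\delta_i\Sigma$ and $(Lv)_i=\frac12\partial_i\Sigma$.*

**Proof** We drop the hats and write $w=Lv$.

1. *The diagonal blocks.* The symmetric part of $L_{ii}$ is positive definite. As $n\ge3$, we can choose unequal blocks $v_j$, $j\ne i$, and then solve $w_i=0$ for $v_i$. At this point $M_{ii}=L_{ii}$. By Lemma 6(a), $L_{ii}$ is symmetric, and $w_i(\partial_iG_i)^\top$ is symmetric nearby. Being polynomial, the latter matrix is symmetric everywhere. The coordinates of $w_i$ are $d\ge2$ independent linear forms, so
   $$\partial_iG_i=2\kappa_iw_i$$
   for some constant $\kappa_i$.

   When only the block $v_i$ is nonzero, $G_i=\kappa_i\Sigma$. Thus $0<\kappa_i<1$. The form $G_i-\kappa_iw_i^\top L_{ii}^{-1}w_i$ does not depend on $v_i$, and is nonnegative, as one sees by making $w_i=0$. Since $2\kappa_i-1<\kappa_i$, it follows that
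   $$M_{ii}=L_{ii}+(1-2\kappa_i)w_iw_i^\top/G_i$$
   is positive definite everywhere off the diagonal.

2. *Two agents.* Suppose that $L_{ij}\ne0$, with $i\ne j$. Put $y=\partial_iG_i$, $z=\partial_jG_i$, $K=\partial_jy\neq0$, and
   $$A=G_iK-yz^\top=2\kappa_iG_iM_{ij}.$$
   Define $\tilde y,\tilde z,\tilde K$ by the same derivatives of $G_j$, so that
   $$\tilde A=G_j\tilde K-\tilde y\tilde z^\top=2\kappa_jG_jM_{ji}^\top.$$
   By Lemma 6(b), $A(v)$ and $\tilde A(v)$ are linearly dependent for every $v$.

   As $n\ge3$, the $2d$ coordinates of $y$ and $z$ are independent linear forms. The span of the entries of $A$ contains the bilinear forms $y^\top Yz$ with $Y$ orthogonal to $K$, a space of dimension $d^2-1>d$. But a space of bilinear forms with a common factor has dimension at most $d$. The entries of $A$ thus have no common factor. Since the entries of both matrices are quadratic forms, unique factorization gives $\tilde A=cA$ for a constant $c$.

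   Differentiate $A$ in a direction $e\neq0$ of the block $v_i$, and multiply on the left by $e^\top$. The result is $-(e^\top\partial_i^2G_i\,e)\,z^\top$. The same operation on $\tilde A$ therefore gives
   $$(e^\top\partial_i^2G_j\,e)\,\tilde z=c\,(e^\top\partial_i^2G_i\,e)\,z.\tag{18}$$
   So $\tilde z=c_1z$ with $c_1\ne0$, and symmetrically $\tilde y=c_2y$. Then $\tilde K=c_1K=c_2K$, so $c_1=c_2$. Also $\partial_i^2G_j=c_1\partial_i^2G_i$, so (18) gives $c=c_1^2$. The identity $\tilde A=cA$ now reduces to $G_j=c_1G_i$.

3. *All agents.* The graph joining $i$ and $j$ when $L_{ij}$ or $L_{ji}$ is nonzero is connected. Otherwise $L$ would annihilate a profile equal to a nonzero vector on one component and to zero elsewhere. All the $G_i$ are therefore proportional to $\Sigma$, and step 1 gives the result with $\delta_i=\kappa_i$. ■

A process that escapes the first source of instability thus divides its surplus, to leading order, in fixed shares. This exposes it to the second.

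**Lemma 9** *Let $\Sigma$ be a positive semidefinite quadratic form with $L_{11}=\frac12\partial_1^2\Sigma$ positive definite. Let $w_1=\frac12\partial_1\Sigma$ and $G_1=\delta\Sigma$, where $0<\delta<1$ and $\delta\ne1/2$. Then $B$ is symmetric, positive definite and twisted wherever $w_1\ne0$.*

**Proof** Put $\kappa=1/\delta-2$, so that $\kappa>-1$ and $\kappa\ne0$. By (13), $B=L_{11}+\kappa w_1w_1^\top/\Sigma$. Condition (14) is invariant under affine changes of the variable of agent 1, when $B$ is treated as a bilinear form. In the variable $a=L_{11}^{-1/2}w_1$,
$$\Sigma=\Sigma_0+|a|^2,\qquad B=I+\kappa\,aa^\top/\Sigma,$$
where $\Sigma_0\ge0$ does not depend on $a$. Hence $B$ is positive definite.

Choose orthonormal coordinates in a plane containing $a$, with $a=(r,0)$ and $r>0$. The sides $\ell_1=(-1,0)$ and $\ell_2=(0,-1)$, with $b_1=(0,1)$ and $b_2=(1,0)$, contribute zero to $\Theta$. For $\ell_3=(1,1)$, take $b_3=(1,-1-\kappa r^2/\Sigma)$. Then
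$$b_3^\top B'[\ell_3]b_3=-\frac{2\kappa r}{\Sigma^2}(b_3\cdot a)^2+\frac{2\kappa}{\Sigma}(b_3\cdot\ell_3)(b_3\cdot a)=-\frac{2\kappa(1+\kappa)r^3}{\Sigma^2}\ne0.\qquad ■$$

We can now prove the main result.

**Proposition 2** *Let $n\ge3$ and $m\ge3$. For every regular operational process and every $\alpha\in(0,1)$, there is an $\alpha$-economy in which two solutions start from the same allocation and converge to different Pareto efficient allocations.*

**Proof** By Lemma 4, it suffices to find an unstable design at a generic base point.

Suppose first that some $\hat M(v)$ is expanding. The condition is open, so we may perturb $v$ and then take $\varepsilon$ small. This gives a generic base point at which $M$ is expanding, and Lemma 5 applies.

Otherwise Lemma 8 applies. As $n\ge3$, some share is less than $1/2$; let it be $\delta_1$. Choose $v$ in the open dense set described above. By Lemma 9, $\hat M_{11}$ is positive definite and twisted at $v$. For small $\varepsilon$, all base points near $(x^0,\pi^*+\varepsilon v)$ are generic, and $M_{11}$ has a positive definite symmetric part at each of them.

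If $M_{11}$ fails to be symmetric at one of these points, Lemmas 6(a) and 5 apply there. If it is symmetric at all of them, it is twisted at $(x^0,\pi^*+\varepsilon v)$, because (14) persists under $C^1$ convergence after a small adjustment of the $b_j$. Lemma 7 then applies. ■

By strict concavity the two limits give different utility vectors. Some agent therefore strictly prefers the first, and another strictly prefers the second. The restriction $\alpha<1$ is exact, since locally Lipschitz gradients give uniqueness by the Cauchy–Lipschitz theorem.

**Proposition 3** *Let $m\ge3$. The M70 process is determinate if and only if $n=2$. The MDP process is determinate if and only if every $\delta_i$ belongs to $\{0,1/2,1\}$. In all other cases uniqueness fails in some $\alpha$-economy, for each $\alpha\in(0,1)$. For M70, and for MDP with $\delta\gg0$, the two solutions can then be given different limits.*

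**Proof** Sufficiency is Proposition 1, and the M70 process with $n\ge3$ is covered by Proposition 2. For MDP, suppose that $\delta_1\notin\{0,1/2,1\}$. Lemma 9 applies with $\Sigma=S$, and Lemmas 7 and 4 give two solutions. If $\delta\gg0$, the process is regular and the base point can be taken generic. ■

## 7. Concluding remarks

With three or more agents and commodities, a planner who uses a smooth rule can have any two of the following properties, but not all three.

| Process | Operational | Every gain of order $S$ | Determinate |
|---|---|---|---|
| M70, or MDP with $\delta\gg0$ | yes | yes | no |
| Egalitarian[^2] | no | yes | yes |
| MDP with shares in $\{0,1/2,1\}$ | yes | no | yes |

The result also bears on economies that satisfy all the assumptions of d'Aspremont and Tulkens. Take the two solutions of Proposition 2, up to a date $T$ at which they differ, and mollify the functions $\bar U$ in Lemma 2. For any $\eta>0$ we obtain a $C^\infty$ economy in which the process generates either of these two fixed paths from reported marginal rates that are within $\eta$ of the true ones. No given accuracy of the reports thus guarantees an accurate allocation at date $T$ in all smooth economies. For WMP, in contrast, the argument of Section 3 shows that errors of size $\eta$ in the marginal utilities displace the allocation by at most $C\eta T$, where $C$ depends only on the weights and the dimensions.

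Finally, the economies constructed here are special, and we make no claim that indeterminacy is typical. Proposition 2 does not cover nonsmooth rules, or rules whose gains vanish faster than (3) allows. Both constructions also turn a direction within an indifference surface, which requires three commodities. The case of two commodities remains open, apart from the processes covered by Proposition 1.

[^1]: Up to speed, this is the multiobjective steepest ascent studied by Attouch et al. (2015). Its limit is the equal-gains solution of Kalai (1977).

[^2]: For this process $\det\Gamma\ge cS$ when the gradients range over a compact subset of the positive orthant. Indeed, $\Gamma$ always has rank at least $n-1$. Its least eigenvalue is the minimum of $|\dot x|^2$ in (1) over unit vectors of weights, which is at least a constant multiple of $S$.
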